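\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\def\mc{\mathcal}
\def\mb{\mathbf}
\def\mbb{\mathbb}

\begin{document}
\title{A short convergence proof for opportunistic localization with lower-bounded weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Safavi and Khan on the noiseless convergence of their opportunistic localization algorithm for mobile robots. The theorem requires a lower bound on the weights that a robot assigns to its neighbors. This bound is assumed in the stability result on which the original proof rests, but it is missing from the printed statement, and we show that the statement is false without it.

With the bound restored, we replace the seven lemmas behind the original proof by one induction, and we cover all three of the original conditions on the slice lengths, with the original constants. Each of them makes the series $\sum_j\beta^{\ell_j}$ diverge, where $\beta$ is the lower bound on the self-weights and $\ell_j$ is the length of the $j$-th slice, and this divergence implies convergence. We further show that the series criterion is sharp for one beacon and $m+2$ robots in $\mbb{R}^m$.
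\end{abstract}

\section{Introduction}\label{sec1}
A robot that lies inside a simplex formed by its neighbors can write its location as a convex combination of theirs, with coefficients computed from distances alone. Khan, Kar, and Moura,~\cite{diloc}, used this fact to localize static networks by a linear iteration. Safavi and Khan,~\cite{opp}, extended the approach to mobile networks, where a robot updates only when it happens to be inside such a simplex; related developments include~\cite{virtual,survey}. The main result of~\cite{opp}, Theorem~2 there, divides time into \emph{slices}, during each of which information from the beacons reaches every robot. It asserts that, without noise, the estimates converge to the true locations if the slice lengths are bounded, are bounded infinitely often, or grow slowly enough along a subsequence. Three lines of earlier work bear on its proof.

Ref.~\cite{opp} itself reduces the theorem to a stability result for Linear Time-Varying (LTV) systems,~\cite{ltv}. The work in~\cite{ltv} lies in bounding the norm of a slice in terms of its length. This takes seven lemmas, which follow the first and last relevant updates of each row and then identify a worst-case order of updates.

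Slowly growing communication intervals have also been studied for consensus. Moreau,~\cite{moreau}, shows that unbounded intervals can prevent convergence, while Lorenz,~\cite[Theorem~2 and Corollary~4]{lorenz11}, gives a divergent-series criterion that permits logarithmic growth. Lorenz's bound in terms of interval lengths needs a lower bound on \emph{all} nonzero weights and loses that factor at every step. The growth permitted in~\cite{opp} is governed by the self-weight alone and can be faster, see Section~\ref{4c}.

Closest to our argument is the technique of following the support and the smallest positive entry of a column in a product of stochastic matrices. It is used by Touri and Nedi\'c,~\cite[Lemma~5]{touri}, building on Lorenz,~\cite{lorenz05}, and by Charron-Bost,~\cite[Section~3]{cb}. Under the symmetry or balance conditions considered in these works, a step that does not enlarge the support causes no loss. No such condition holds for opportunistic updates.

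In this paper, we apply that technique to a single vector, the amount by which each row sum of the running product falls short of one. Each step costs one factor of the self-weight, and a neighbor weight is lost only when a new robot is reached, which happens once per robot. This gives the slice bound in one induction, with no search for a worst case, and the three conditions on the slice lengths become instances of one. We claim no novelty for the technique or for the use of a divergent series. The contribution is the resulting proof, which relies on no outside result, together with the examples that delimit the theorem.

One correction is unavoidable. Ref.~\cite{ltv} bounds the neighbor weights from below, but the restatement in~\cite{opp} omits this bound for neighboring robots, and \emph{Theorems~1 and~2 of~\cite{opp} are false as printed}. We prove both with the bound restored, in a form implied by the hypotheses of~\cite{ltv}. The dimension, the numbers of robots and beacons, the motion, and the growth rate of the slices remain as general as in~\cite{opp}.

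Section~\ref{sec2} sets up the model and Section~\ref{sec3} recalls the algorithm. The entire convergence proof is in Sections~\ref{4a} and~\ref{4b}. Section~\ref{sec5} gives the counterexamples, and Section~\ref{sec6} closes with a summary.

\section{Preliminaries and problem formulation}\label{sec2}
The network consists of a set,~$\Omega$, of $N$ robots and a set,~$\kappa$, of beacons, all moving in a bounded region of~$\mbb{R}^m$, $m\geq1$. At time $k\geq0$, node~$i$ has true location~$\mb{x}_k^{i\ast}$ and estimate~$\mb{x}_k^i$, both row vectors. Its motion vector is
\begin{equation}\label{motion}
\widetilde{\mb{x}}_{k+1}^i=\mb{x}_{k+1}^{i\ast}-\mb{x}_k^{i\ast}.
\end{equation}
The goal is to drive every error, $\mb{e}_k^i=\mb{x}_k^{i\ast}-\mb{x}_k^i$, to zero from arbitrary initial estimates.

\subsection{Barycentric representation}
Two nodes are neighbors when they are within a communication radius,~$r$. A \emph{triangulation set},~$\Theta_i(k)$, of robot~$i$ is a set of $m+1$ neighbors whose convex hull contains~$\mb{x}_k^{i\ast}$ in its interior. The barycentric coordinates, $a_k^{ij}>0$, are determined by
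\begin{equation}\label{bary}
\mb{x}_k^{i\ast}=\sum_{j\in\Theta_i(k)}a_k^{ij}\mb{x}_k^{j\ast},\qquad\sum_{j\in\Theta_i(k)}a_k^{ij}=1.
\end{equation}

\subsection{Assumptions}
In the noiseless setting, the first three assumptions of~\cite{opp} read as follows.

{\bf A0:} Every beacon, $j\in\kappa$, has $\mb{x}_k^j=\mb{x}_k^{j\ast}$ for all~$k$.

{\bf A1:} Every robot knows its motion vectors exactly.

{\bf A2:} Distances between neighbors are measured exactly, so that an updating robot has the exact coordinates in Eq.~\eqref{bary}.

\section{Localization Algorithm}\label{sec3}
Fix $\beta\in(0,1)$. In the algorithm of~\cite{opp}, robot~$i$ computes
\begin{equation}\label{update}
\mb{x}_{k+1}^i=\alpha_k^i\mb{x}_k^i+(1-\alpha_k^i)\sum_{j\in\Theta_i(k)}a_k^{ij}\mb{x}_k^j+\widetilde{\mb{x}}_{k+1}^i.
\end{equation}
If it uses a triangulation set at time~$k$, we say that it \emph{updates}, and its self-weight is some $\alpha_k^i\in[\beta,1)$. Otherwise, $\Theta_i(k)=\emptyset$ and $\alpha_k^i=1$. Any number of robots may update at the same time. Two assumptions constrain the weights.

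{\bf A3: Beacon contribution.} There is an $\alpha\in(0,1)$ such that $a_k^{ij}\geq\alpha$ whenever $j\in\Theta_i(k)$ is a beacon.

{\bf A4: Neighbor contribution.} There is a $\delta\in(0,1)$ such that, in every update,
\begin{enumerate}
\item[(a)] $1-\alpha_k^i\geq\delta$; and,
\item[(b)] if $\Theta_i(k)$ has no beacon, $a_k^{ij}\geq\delta$ for all $j\in\Theta_i(k)$.
\end{enumerate}

Assumption~{\bf A3} is from~\cite{opp}, and {\bf A4} is the restored hypothesis. It follows from Eqs.~(8) and~(10) of~\cite{ltv}, which bound $(1-\alpha_k^i)a_k^{ij}$ from below for every neighbor in an update without beacons, and for every beacon in the other updates. The constant~$\delta$ may be arbitrarily small and need not be related to~$\beta$.

\section{Convergence analysis}\label{sec4}
We first treat products of matrices and then apply the result to Eq.~\eqref{update}.

\subsection{Asymptotic behavior}\label{4a}
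Let $\mb{P}_k=\{p_k^{ij}\}$, $k\geq0$, be non-negative $N\times N$ matrices with row sums at most one. A row is \emph{stochastic} if its sum is one, and \emph{sub-stochastic} otherwise. For constants $\beta_1\in(0,1)$, $\beta_2\in[0,1)$, and $\eta\in(0,1]$, assume the following for all $i$ and~$k$.

{\bf B0:} If row $i$ of $\mb{P}_k$ is stochastic, then $p_k^{ii}\geq\beta_1$.

{\bf B1:} If it is sub-stochastic, then its sum is at most~$\beta_2$.

{\bf B2:} If it is stochastic, then each of its nonzero off-diagonal entries is at least~$\eta$.

Ref.~\cite{opp} states {\bf B0} and {\bf B1}, while Ref.~\cite{ltv} assumes all three, with $\eta=\beta_1$.

A \emph{slice} is a product, $\mb{M}=\mb{P}_{t-1}\cdots\mb{P}_s$, whose largest row sum,~$\|\mb{M}\|_\infty$, is less than one. Its length is $|\mb{M}|=t-s$. We write $\mb{M}_1,\mb{M}_2,\ldots$ for an infinite sequence of non-overlapping slices, in order of time. The slices in~\cite{opp} are, in addition, minimal and cover all of the matrices; we need neither property.

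\begin{lem}\label{lem1}
Under Assumptions~{\bf B0--B2}, every slice satisfies
\begin{equation}\label{slice}
\|\mb{M}\|_\infty\leq1-(1-\beta_2)\,\eta^N\beta_1^{|\mb{M}|}.
\end{equation}
\end{lem}

\begin{proof}
Let $\mb{1}$ be the column of ones and let $\mb{v}_k=\mb{1}-\mb{P}_{k-1}\cdots\mb{P}_s\mb{1}$, for $s\leq k\leq t$. Then $\mb{v}_s=\mb{0}$ and
\begin{equation}\label{rec}
v_{k+1}^i=\Big(1-\sum_jp_k^{ij}\Big)+\sum_jp_k^{ij}v_k^j,
\end{equation}
in which the bracket and all of the products are non-negative. Let $\mc{I}_k=\{i:v_k^i>0\}$ be the set of \emph{informed} indices. We show by induction that
\begin{equation}\label{claim}
v_k^i\geq c_k\triangleq(1-\beta_2)\,\eta^{|\mc{I}_k|}\beta_1^{k-s},\qquad\forall i\in\mc{I}_k.
\end{equation}
This is vacuous for $k=s$. If it holds at~$k$, then keeping a single term of Eq.~\eqref{rec} gives
\begin{equation*}
v_{k+1}^i\geq
\begin{cases}
1-\beta_2,&\text{if row $i$ of $\mb{P}_k$ is sub-stochastic},\\
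\beta_1c_k,&\text{if it is stochastic and $i\in\mc{I}_k$},\\
\eta c_k,&\text{if it is stochastic and $i\in\mc{I}_{k+1}\setminus\mc{I}_k$}.
\end{cases}
\end{equation*}
The term kept is, respectively, the bracket ({\bf B1}), the product with $j=i$ ({\bf B0}), and any positive product, which must have $j\in\mc{I}_k$ and thus $j\neq i$ ({\bf B2}). By the first two lines, $\mc{I}_k\subseteq\mc{I}_{k+1}$, so $c_{k+1}\leq\beta_1c_k\leq1-\beta_2$. When the third line occurs, the inclusion is strict, so $c_{k+1}\leq\eta c_k$ as well. This proves Eq.~\eqref{claim} at $k+1$.

Since $\mb{M}$ is a slice, $|\mc{I}_t|=N$, and $1-\|\mb{M}\|_\infty=\min_iv_t^i\geq c_t$, which is Eq.~\eqref{slice}.
\end{proof}

\begin{thm}\label{thm1}
Under Assumptions~{\bf B0--B2}, the product $\mb{P}_k\cdots\mb{P}_0$ tends to zero if
\begin{equation}\label{series}
\sum_{j\geq1}\beta_1^{|\mb{M}_j|}=\infty.
\end{equation}
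Each of the following conditions implies Eq.~\eqref{series}:
\begin{enumerate}
\item[(i)] All slices have length at most some $L<\infty$;
\item[(ii)] Infinitely many slices have length at most some $L<\infty$;
\item[(iii)] For some $\gamma_1\in[0,1]$ and $\gamma_2,\gamma_3>0$, there are distinct indices, $j_1,j_2,\ldots$, such that, for all $n\geq1$,
\begin{equation}\label{growth}
|\mb{M}_{j_n}|\leq\frac{1}{\ln\beta_1}\ln\left(\frac{1-e^{-\gamma_2n^{-\gamma_1}}}{\gamma_3}\right)+1.
\end{equation}
\end{enumerate}
\end{thm}

These are the three conditions of~\cite[Theorem~1]{opp}, where $\gamma_3=1-\beta_2$. Distinctness in (iii) makes precise the infinite subset of slices required there, see also Section~\ref{sec5}.

\begin{proof}
Every $\mb{P}_k$ has norm at most one. Once the first $n$ slices are complete, sub-multiplicativity, Lemma~\ref{lem1}, and $1-x\leq e^{-x}$ therefore give
\begin{equation*}
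\|\mb{P}_k\cdots\mb{P}_0\|_\infty\leq\exp\Big(-(1-\beta_2)\,\eta^N\sum_{j=1}^n\beta_1^{|\mb{M}_j|}\Big),
\end{equation*}
which proves the first assertion. Under (i) or (ii), infinitely many terms of the series are at least~$\beta_1^L$. Under (iii), since $\ln\beta_1<0$ and $n^{-\gamma_1}\geq1/n$,
\begin{equation*}
\gamma_3\,\beta_1^{|\mb{M}_{j_n}|-1}\geq1-e^{-\gamma_2/n}\geq\frac{1-e^{-\gamma_2}}{n},
\end{equation*}
where the last step is the concavity of $x\mapsto1-e^{-\gamma_2x}$. The sum of the right side over~$n$ diverges.
\end{proof}

\subsection{Convergence of the localization algorithm}\label{4b}
The system matrix,~$\mb{P}_k$, of Eq.~\eqref{update} collects the weights placed on robots: $p_k^{ii}=\alpha_k^i$, $p_k^{ij}=(1-\alpha_k^i)a_k^{ij}$ for $j\in\Theta_i(k)\cap\Omega$, and all other entries are zero. The slices of a motion are the slices of these matrices. The next theorem is the main result of~\cite{opp}, with {\bf A4} restored.

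\begin{thm}\label{thm2}
Let Assumptions~{\bf A0--A4} hold, with no noise. Suppose that the slices of the motion satisfy one of (i)--(iii), or more generally Eq.~\eqref{series}, with $\beta_1=\beta$. Then, for all initial estimates, $\mb{x}_k^i-\mb{x}_k^{i\ast}\rightarrow\mb{0}$ for every robot~$i$. If the motion is random, this holds on every sample path that satisfies the hypotheses.
\end{thm}

\begin{proof}
By Eqs.~\eqref{motion} and~\eqref{bary}, the true locations also obey Eq.~\eqref{update}. The beacons have zero error, so subtraction gives
\begin{equation}\label{err}
\mb{e}_{k+1}=\mb{P}_k\mb{e}_k,
\end{equation}
where $\mb{e}_k$ has rows $\mb{e}_k^i$, $i\in\Omega$. If $\Theta_i(k)$ contains a beacon, row~$i$ of~$\mb{P}_k$ sums to at most $1-\delta\alpha$, by {\bf A3} and {\bf A4}(a). Otherwise the row is stochastic, its diagonal entry is at least~$\beta$, and its other nonzero entries are at least~$\delta^2$, by~{\bf A4}. Theorem~\ref{thm1} thus applies with $\beta_1=\beta$, $\beta_2=1-\delta\alpha$, and $\eta=\delta^2$, and $\mb{e}_k\rightarrow\mb{0}$.
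\end{proof}

\subsection{Discussion}\label{4c}
The proof is now complete. We add three comments on Lemma~\ref{lem1}.

(i) The induction also recovers the exact constant of~\cite{ltv}. If $\eta=\beta_1$, we may take $c_k=(1-\beta_2)\beta_1^{k-s-1}$ in Eq.~\eqref{claim}, because each of the three lower bounds is then at least~$c_{k+1}$. This gives $\|\mb{M}\|_\infty\leq1-(1-\beta_2)\beta_1^{|\mb{M}|-1}$, which is~\cite[Lemma~7]{ltv}.

(ii) Counting the informed robots is what preserves the growth rate of~\cite{opp}. If every nonzero weight in Eq.~\eqref{update} is at least~$w$, multiplying the smallest weights, as in~\cite{lorenz11}, gives $1-\|\mb{M}\|_\infty\geq w^{|\mb{M}|}$ at once. However, Theorem~\ref{thm2} does not bound the weights on neighboring robots in updates that involve a beacon, so such a~$w$ need not exist. When it does, $w\leq(1-\beta)/(m+1)$. For $m=2$ and $\beta=1/2$, lengths $|\mb{M}_j|=\log_2j+O(1)$ satisfy condition~(iii), although $\sum_jw^{|\mb{M}_j|}<\infty$.

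(iii) Lemma~\ref{lem1} uses {\bf B2} only within the slice at hand, and any one slice,~$\mb{M}_j$, satisfies it with some $\eta_j\in(0,1]$. Under {\bf B0} and {\bf B1} alone, the same proof therefore shows that the product tends to zero whenever $\sum_j\eta_j^N\beta_1^{|\mb{M}_j|}=\infty$.

\section{Are the hypotheses necessary?}\label{sec5}
In this section, we show that neither part of~{\bf A4} can be dropped and that Eq.~\eqref{series} is sharp. For {\bf A4}(a), keep a single robot at the centroid of $m+1$ neighboring beacons, with self-weight $1-(1-\beta)2^{-k}$ at time~$k$. Then {\bf A0--A3} and {\bf A4}(b) hold, and each~$\mb{P}_k$ is a slice of length one. The product of the self-weights is positive, so a nonzero initial error does not tend to zero.

The other two claims come from one construction, in which a relay dilutes the beacon's information before passing it on. The same mechanism drives Moreau's example for consensus,~\cite{moreau}, see also~\cite[Example~1]{lorenz11}.

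\begin{thm}\label{thm3}
Consider one beacon and $N=m+2$ robots in~$\mbb{R}^m$, with self-weight $\beta\in(0,1)$ in every update. Let integers $\ell_j\geq N$ and numbers $0<\epsilon_j\leq1/(m+1)$ satisfy
\begin{equation}\label{conv}
\sum_{j\geq1}\epsilon_j\beta^{\ell_j}<\infty.
\end{equation}
There is a motion in a bounded region such that:
\begin{enumerate}
\item[(a)] the system matrices split into consecutive minimal slices of lengths $\ell_1,\ell_2,\ldots$;
\item[(b)] every barycentric coordinate in the $j$-th slice is at least~$\epsilon_j$, and every coordinate of the beacon is $1/(m+1)$; and,
\item[(c)] for some initial estimates, the noiseless errors do not tend to zero.
\end{enumerate}
\end{thm}

\begin{proof}
Call one robot the relay, and let $G$ be the set of the other $m+1$ robots. Round~$j$ consists of the following $\ell_j$ updates, one per time step, where $q=\ell_j-N$:
\begin{enumerate}
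\item[1)] The relay updates once with the beacon and $m$ robots of~$G$, with equal coordinates.
\item[2)] The relay updates $q$ times with~$G$, with equal coordinates.
\item[3)] Each robot of~$G$ updates in turn, with coordinate~$\epsilon_j$ on the relay and $(1-\epsilon_j)/m$ on each other robot of~$G$.
\end{enumerate}
To realize these updates, fix an $m$-simplex of diameter less than~$r$ and a point at distance greater than~$r$ from it. At each time, place the triangulation set at the vertices, the updating robot at the interior point with the prescribed coordinates, and the one remaining node at the distant point. The vertices are extreme points and the distant node has no neighbors, so only the prescribed update is possible.

Part (b) holds by construction. In each round, the relay is informed from the first step on, and a robot of~$G$ becomes informed exactly at its own update in stage~3. Hence each round is a minimal slice that begins with a beacon update, which is (a).

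For (c), consider the first coordinate of each error, and let it start at~$1$ for all robots. By Eq.~\eqref{err}, these numbers stay non-negative. Let $y_j$ be their minimum over~$G$ at the start of round~$j$. After stage~2, the relay's error is at least $(1-\beta^q)y_j$. In stage~3, the relay has weight $\omega=(1-\beta)\epsilon_j$. If all errors in~$G$ are at least some $z\leq y_j$ before one of these updates, the updated error is at least
\begin{equation*}
(1-\omega)z+\omega(1-\beta^q)y_j\geq z-\omega\beta^qy_j.
\end{equation*}
Applying this $m+1$ times, starting from $z=y_j$, gives
\begin{equation*}
y_{j+1}\geq\left(1-(m+1)(1-\beta)\epsilon_j\beta^{\ell_j-N}\right)y_j.
\end{equation*}
Each factor is at least~$\beta$, and the subtracted terms are summable by Eq.~\eqref{conv}. The infinite product is thus positive, and $\inf_jy_j>0$.
\end{proof}

First take $\ell_j=N$ and $\epsilon_j=2^{-j}/(m+1)$. Then {\bf A0--A3}, {\bf A4}(a), {\bf B0}, {\bf B1}, and condition~(i) all hold, and yet the errors do not vanish. This disproves Theorems~1 and~2 of~\cite{opp} as printed. The beacon's full weight is the constant $(1-\beta)/(m+1)$, so it makes no difference whether {\bf A3} is read as a bound on that weight or on the barycentric coordinate.

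Next take $\epsilon_j=1/(m+1)$, so that {\bf A0--A4} hold. For one beacon and $m+2$ robots, Theorems~\ref{thm2} and~\ref{thm3} show that a sequence of slice lengths, $\ell_j\geq N$, guarantees convergence under these assumptions if and only if $\sum_j\beta^{\ell_j}=\infty$. This case also explains why the indices in condition~(iii) must be distinct. If one slice could serve for every~$n$, these non-convergent motions would satisfy Eq.~\eqref{growth} with $\gamma_1=0$ and a small~$\gamma_2$.

\section{Conclusions}\label{sec6}
In this paper, we prove the noiseless convergence theorem of Safavi and Khan by one induction on row sums, under a lower bound on the neighbor weights that their earlier stability analysis assumes and that cannot be omitted. The neighbor weights cost only a constant factor per slice, so the self-weight alone determines how fast the slices may grow. The three original conditions on the slice lengths reduce to the divergence of one series, and this criterion is sharp for one beacon and $m+2$ robots.

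\begin{thebibliography}{10}

\bibitem{diloc}
U.~A. Khan, S.~Kar, and J.~M.~F. Moura, ``Distributed sensor localization in random environments using minimal number of anchor nodes,'' arXiv:0802.3563, 2008.

\bibitem{opp}
S.~Safavi and U.~A. Khan, ``An opportunistic linear-convex algorithm for localization in mobile robot networks,'' arXiv:1703.06387, 2017.

\bibitem{virtual}
S.~Safavi and U.~A. Khan, ``Localization in mobile networks via virtual convex hulls,'' arXiv:1504.01207, 2015.

\bibitem{survey}
S.~Safavi, U.~A. Khan, S.~Kar, and J.~M.~F. Moura, ``Localization in internets of mobile agents: A linear approach,'' arXiv:1802.04345, 2018.

\bibitem{ltv}
S.~Safavi and U.~A. Khan, ``Asymptotic stability of stochastic LTV systems with applications to distributed dynamic fusion,'' arXiv:1412.8018, 2014.

\bibitem{moreau}
L.~Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Transactions on Automatic Control}, vol.~50, no.~2, pp.~169--182, 2005.

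\bibitem{lorenz11}
J.~Lorenz, ``Convergence to consensus in multiagent systems and the lengths of inter-communication intervals,'' arXiv:1101.2926, 2011.

\bibitem{touri}
B.~Touri and A.~Nedi\'c, ``Product of random stochastic matrices,'' arXiv:1110.1751, 2011.

\bibitem{lorenz05}
J.~Lorenz, ``A stabilization theorem for dynamics of continuous opinions,'' \emph{Physica A}, vol.~355, no.~1, pp.~217--223, 2005.

\bibitem{cb}
B.~Charron-Bost, ``Orientation and connectivity based criteria for asymptotic consensus,'' arXiv:1303.2043, 2013.

\end{thebibliography}
\end{document}
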